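# A short proof of the treewidth bound for extended formulations of independent set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof that the independent set polytope of an $n$-vertex graph of treewidth $\mathbf{tw}$ has an extended formulation of size $O(2^{\mathbf{tw}}n)$, a theorem of Laurent and of Buchanan and Butenko. The formulation records how the connected components of the graph change when a vertex or its closed neighborhood is deleted. It is exact for every graph and every ordering of the vertices, by a telescoping sum and two evident inequalities. No integrality theorem and no gluing of local solutions are needed. A tree decomposition is used only to choose the ordering and count the inequalities, of which there are then at most $2^{\mathbf{tw}+1}n$.

**Keywords:** independent set; extended formulation; stable set polytope; treewidth; branching

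## 1 Introduction

The independent set problem is $\mathcal{NP}$-hard, and linear programming cannot be expected to solve it efficiently on all graphs. Indeed, there are $n$-vertex graphs whose independent set polytopes require extended formulations of size $2^{\Omega(n/\log n)}$ [11]. Tree-like graphs behave much better. Laurent [13] and, independently, Buchanan and Butenko [6] showed that size $O(2^{\mathbf{tw}}n)$ suffices, where $\mathbf{tw}$ is the treewidth.

The usual proofs attach variables to the subsets of each bag of a tree decomposition. The size of such a formulation is easy to bound. The work lies in showing that fractional solutions on the bags fit together into a convex combination of independent sets.

Here that step is removed. In Section 2, we write the textbook branching rule for independent set as one vector equation in nonnegative variables. Applying a single linear function to this equation produces any desired valid inequality, so the formulation is exact. Treewidth plays no part in this. In Section 3, we show that a suitable vertex ordering leaves at most $2^{\mathbf{tw}+1}n$ distinct columns. These two lemmas are the whole proof.

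### 1.1 Preliminaries and related work

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. Write $N(S)$ for the set of vertices having a neighbor in $S$, and $N[v]$ for $v$ together with its neighbors. The *components* of $U\subseteq V$ are the vertex sets of the connected components of the subgraph induced by $U$. With $x^I$ denoting the characteristic vector of $I$, the independent set polytope is
$$P(G)=\operatorname{conv}\{x^I \mid I \text{ is independent in } G\}.$$
An *extended formulation* of $P(G)$ is a linear system whose solution set projects onto $P(G)$. Its *size* is its number of inequalities, and the least possible size is the *extension complexity*. The only polyhedral fact we use is that a polytope is the intersection of the halfspaces that contain it.

Several proofs of the treewidth bound are known. Buchanan and Butenko [6] build a directed hypergraph from a nice tree decomposition and invoke the integrality theorem of Martin, Rardin, and Campbell [14]. Kolman and Koutecký [12] decompose a fractional point by induction over a nice tree decomposition. Bienstock and Muñoz [3] extend Laurent's bound to general binary problems, and Capelli, Del Pia, and Di Gregorio [7] obtain formulations from decomposable Boolean circuits. Recently, Choudhary, Dey, and Sahinidis [8] gave two more proofs. One writes a fractional solution as a midpoint of feasible points, and the other constructs primal and dual solutions satisfying complementary slackness.

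The shortest earlier route that we know is the junction tree argument; see Wainwright and Jordan [16]. One reduces to $O(n)$ bags, places a probability distribution on the independent subsets of each, and requires adjacent bags to have matching marginals. An induction along the tree then glues these into one distribution on independent sets while preserving every marginal. The gluing can also be done polyhedrally, with the composition tools of Conforti, Gerards, and Pashkovich [9]. By comparison, the proof below never decomposes a fractional point, makes no induction along the tree, and accepts the tree decomposition as given. In exchange, it is tailored to independent set, whereas most of the works above treat more general problems.

The ingredients have precedents:

- Branching with stored answers for connected subgraphs goes back to Robson [15]. That branching with caching is governed by treewidth is known from work of Darwiche [10] and of Bacchus, Dalmao, and Pitassi [1].
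- The sets $U$ in Section 2 are the states of the decision diagrams of Bergman et al. [2].
- The separation property in Section 3 is the standard link between tree decompositions and elimination orderings; see [4].
- Read row by row, our formulation is a hypergraph flow system of the kind studied in [14], although their theorem is not used. Taking optimal values of subproblems as dual multipliers is classical in that setting. Braun, Pokutta, and Roy [5, Section 10] use a related argument on bags to obtain uniform formulations of size $n^{O(\mathbf{tw})}$.

Our contribution is to combine these ideas so that exactness is immediate and separate from the tree decomposition.

## 2 Formulation based on branching

A *run* starts with $U=V$ and repeats the following step until $U$ is empty. Let $v$ be the smallest vertex of $U$, and either

- **skip** $v$, replacing $U$ by $U-v$; or
- **take** $v$, replacing $U$ by $U\setminus N[v]$.

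Let $c(U)$ be the 0-1 vector, indexed by the subsets of $V$, whose ones mark the components of $U$. In particular, $c(\emptyset)=0$. The *move* of a step is the vector
$$\big(c(U)-c(U-v),\ 0\big)\quad\text{for a skip},\qquad \big(c(U)-c(U\setminus N[v]),\ e_v\big)\quad\text{for a take},$$
where $e_v\in\mathbb R^n$ is the unit vector of $v$. Let $M$ be the set of distinct moves occurring in all runs. Components that do not contain $v$ cancel, so many different steps can have the same move.

The formulation has one variable $y_a$ for each $a\in M$. Let $F(G)$ be the set of all $(x,y)$ satisfying it.

**Extended Formulation:**

$$\sum_{a\in M} y_a\,a=\big(c(V),\ x\big) \tag{1}$$

$$y_a\ge 0,\quad\text{for every move } a\in M \tag{2}$$

**Lemma 1.** *For every graph $G$ and every numbering of its vertices, $\operatorname{proj}_x F(G)=P(G)$.*

*Proof.* Let $I$ be independent, and consider the run that takes the current vertex exactly when it belongs to $I$. No vertex of $I$ is deleted as a neighbor of another, so the run takes all of $I$. The sum of its moves telescopes to $(c(V),x^I)$. Thus $x^I\in\operatorname{proj}_x F(G)$, and convexity gives $P(G)\subseteq\operatorname{proj}_x F(G)$.

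Conversely, let $(x,y)\in F(G)$ and fix weights $w\in\mathbb R^n$. Let $\alpha(U)$ be the largest weight of an independent subset of $U$, and define the linear function
$$\varphi(p,q)=\sum_{C\subseteq V}\alpha(C)\,p_C-w^{\mathsf T}q.$$
Since $\alpha(U)$ is the sum of $\alpha(C)$ over the components $C$ of $U$, the value of $\varphi$ on a move is
$$\alpha(U)-\alpha(U-v)\qquad\text{or}\qquad \alpha(U)-\alpha(U\setminus N[v])-w_v.$$
The first is nonnegative because $U-v\subseteq U$. The second is nonnegative because $v$ can be added to any independent subset of $U\setminus N[v]$. Applying $\varphi$ to (1) therefore gives $0\le\alpha(V)-w^{\mathsf T}x$. As this holds for every $w$, we have $x\in P(G)$. $\square$

For an example, consider the path with edges $\{4,1\},\{1,2\},\{2,3\}$. Vertex $3$ is reached with $U=\{3\}$ or with $U=\{3,4\}$, and both give the same two moves. Each vertex $v$ has one take move, whose variable equals $x_v$, and one skip move, whose variable we call $s_v$. The rows of (1) indexed by $V$, $\{2,3\}$, $\{3\}$, and $\{4\}$ read
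$$s_1+x_1=1,\qquad s_2+x_2=s_1,\qquad s_3+x_3=x_1+s_2,\qquad s_4+x_4=s_1.$$
The bounds $s_2,s_3,s_4\ge0$ are then precisely the three edge inequalities.

## 3 Size bound based on treewidth

It remains to count the moves.

**Definition 1.** A *tree decomposition* of $G$ consists of a tree $T$ and a *bag* $B_t\subseteq V$ for each node $t$ of $T$, such that

- the two ends of each edge lie in a common bag; and
- for each vertex, the nodes whose bags contain it form a nonempty subtree of $T$.

The *treewidth* $\mathbf{tw}$ is the least $k$ for which $G$ has a tree decomposition with at most $k+1$ vertices in every bag.

**Lemma 2.** *The vertices of $G$ can be numbered so that $|M|\le 2^{\mathbf{tw}+1}n$.*

*Proof.* Root a tree decomposition whose bags have at most $\mathbf{tw}+1$ vertices, and regard each node as a descendant of itself. Let $t(v)$ be the node nearest the root whose bag contains $v$. Number the vertices in order of nondecreasing depth of $t(v)$. Fix $v$, and put
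$$B=B_{t(v)},\qquad D=\{u\ge v \mid t(u)\text{ is a descendant of } t(v)\}.$$
We claim that
$$\text{every } u\in N(D)\setminus D \text{ satisfies } u<v \text{ and } u\in B. \tag{3}$$
Indeed, $u$ shares a bag $B_s$ with a vertex of $D$, so both $t(u)$ and $t(v)$ lie on the path from the root to $s$. If $u\ge v$, then $t(u)$ is a descendant of $t(v)$, contrary to $u\notin D$. Hence $u<v$. Then $t(v)$ lies between $t(u)$ and $s$, which gives $u\in B$.

Now consider any step at $v$, with current set $U$. If $S\subseteq\{1,\dots,v-1\}$ is the set of vertices taken so far, then $U=\{v,\dots,n\}\setminus N(S)$. By (3), no edge joins $U\cap D$ to $U\setminus D$. Since $v\in D$, the components of $U\setminus D$ survive the step and cancel in its move. The move is thus determined by the choice to skip or take and by the set
$$U\cap D=D\setminus N(S)=D\setminus N(S\cap B),$$
where the last equality again uses (3). As $S\cap B\subseteq B-v$, there are at most $2^{\mathbf{tw}}$ such sets. So each $v$ contributes at most $2^{\mathbf{tw}+1}$ moves. $\square$

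**Theorem 1.** *For every $n$-vertex graph $G$ of treewidth $\mathbf{tw}$, the polytope $P(G)$ has extension complexity at most $2^{\mathbf{tw}+1}n$. This bound is met by a formulation with $O(2^{\mathbf{tw}}n)$ variables and constraints, all of whose coefficients lie in $\{0,1,-1\}$.*

*Proof.* Number the vertices as in Lemma 2. By Lemma 1, the system (1)–(2) is an extended formulation of $P(G)$, and it has $|M|\le 2^{\mathbf{tw}+1}n$ inequalities. Its coefficients lie in $\{0,1,-1\}$. The equations are consistent and involve $n+|M|$ variables, so at most $n+|M|$ of them remain after redundant ones are deleted. $\square$

Since Lemma 1 holds for any numbering, a cruder count gives a bound in terms of $n$ alone. It implies the $O(3^{n/3})=O(1.4423^n)$ bound for graphs, which is proved in [6] with a separate formulation.

**Corollary 1.** *For every $n$-vertex graph $G$, the extension complexity of $P(G)$ is $O(2^{n/2})=O(1.4143^n)$.*

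*Proof.* In a step at $v$, the set $U$ is determined by the taken set $S\subseteq\{1,\dots,v-1\}$, and also by $U-v\subseteq\{v+1,\dots,n\}$. Hence $|M|\le 2\sum_{v=1}^n\min\{2^{v-1},2^{n-v}\}=O(2^{n/2})$. $\square$

## 4 Conclusion

The $O(2^{\mathbf{tw}}n)$ bound follows from two observations. The optimal value of the independent set problem is additive over components, so branching steps that change the components in the same way can share a variable. Along an ordering taken from a tree decomposition, each vertex admits at most $2^{\mathbf{tw}+1}$ such changes.

The formulation can be far smaller than this estimate. Buchanan and Butenko use paths and complete graphs to show that their two size bounds are incomparable. For a complete graph, and for a path numbered from one end, every step at $v$ has $U=\{v,\dots,n\}$. The system (1)–(2) therefore has size $2n$ in both cases.

They also ask whether size $O((2-\epsilon)^{\mathbf{tw}}\operatorname{poly}(n))$ is achievable for some $\epsilon>0$. The argument given here does not settle that question.

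## References

[1] F. Bacchus, S. Dalmao, and T. Pitassi. Algorithms and complexity results for #SAT and Bayesian inference. In *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, pages 340–351, 2003.

[2] D. Bergman, A.A. Cire, W.-J. van Hoeve, and J.N. Hooker. Optimization bounds from binary decision diagrams. *INFORMS Journal on Computing*, 26(2):253–268, 2014.

[3] D. Bienstock and G. Muñoz. LP formulations for mixed-integer polynomial optimization problems. arXiv:1501.00288, 2015.

[4] H.L. Bodlaender, F.V. Fomin, A.M.C.A. Koster, D. Kratsch, and D.M. Thilikos. On exact algorithms for treewidth. *ACM Transactions on Algorithms*, 9(1):12, 2012.

[5] G. Braun, S. Pokutta, and A. Roy. Strong reductions for extended formulations. arXiv:1512.04932, 2015.

[6] A. Buchanan and S. Butenko. Tight extended formulations for independent set. Optimization Online, 2014; revised 2015.

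[7] F. Capelli, A. Del Pia, and S. Di Gregorio. A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149, 2023.

[8] S.K. Choudhary, S.S. Dey, and N.V. Sahinidis. New proofs of exact LP reformulations for binary polynomial optimization with bounded treewidth. Optimization Online, March 2026.

[9] M. Conforti, B. Gerards, and K. Pashkovich. Stable sets and graphs with no even holes. arXiv:1306.5594, 2013.

[10] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126(1–2):5–41, 2001.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[12] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4):P4.30, 2015.

[13] M. Laurent. Sums of squares, moment matrices and optimization over polynomials. In *Emerging Applications of Algebraic Geometry*, pages 157–270. Springer, 2009. See Section 8 of the updated version.

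[14] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[15] J.M. Robson. Algorithms for maximum independent sets. *Journal of Algorithms*, 7(3):425–440, 1986.

[16] M.J. Wainwright and M.I. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.
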